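\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\Reals{{\mathbb R}}
\def\Ex{{\mathbf E}}
\def\Tr{{\mathsf T}}
\def\cF{{\mathcal F}}
\def\cR{{\mathcal R}}
\def\sU{{\mathsf U}}
\def\sX{{\mathsf X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Rademacher Complexity of Nonsmooth Neural ODEs\\ via Logarithmic Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Chen--Fliess bound on the Rademacher complexity of a neural ODE involves Lie derivatives of every order. We ask whether all of them can be replaced by two numbers: the speed of the control fields and the logarithmic norm, or one-sided Lipschitz constant, of the dynamics. In the Euclidean norm the answer is yes. We prove a dimension-free bound of order $N^{-1/2}$ that holds on every time horizon, for measurable controls, continuous vector fields, and a drift of any size. It is optimal in all of its parameters up to an absolute constant. The proof is a Gr\"onwall inequality for the Gaussian width of reachable sets, based on the fact that a dissipative vector field shifts normal cones without making them overlap. In the maximum norm the answer is no: nonexpansive bilinear systems of unit speed can shatter arbitrarily many points in unit time. We close with examples.
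\end{abstract}

\section{Introduction}

A neural ODE \citep{chen} sends the initial condition of a control system to an output at time $T$, with the control playing the part of the weights. For $m$ controls bounded by $M$, \citet{hanson} use the Chen--Fliess series to bound the Rademacher complexity of this model on $N$ points by
\begin{equation}\label{eq:hr}
\frac{1}{\sqrt N}\sum_{k\ge0}\frac{(mMT)^k}{k!}\Lambda_k ,
\end{equation}
where $\Lambda_k$ bounds the Lie derivatives of order $k$ of the output. This calls for smooth vector fields and usually for a short horizon. They suggest that logarithmic norms of the iterated Jacobians could tighten the estimate for stable systems.

We ask whether the logarithmic norm makes the higher derivatives unnecessary altogether. \emph{If the control moves the state at bounded speed, and trajectories with a common control separate at a bounded exponential rate, must the model generalize?} The question matters for architectures designed to be stable \citep{haber,meunier}, which can have logarithmic norm zero and an arbitrarily large Lipschitz constant. There is also reason to doubt it. The logarithmic norm compares different states under one control, whereas complexity concerns different controls, and a stiff system might record every switch of a rapidly oscillating input.

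The answer depends on the norm. Let the control take values in a polytope with $p$ vertices, let $B$ bound the control fields, and let $\mu$ be the sum of the Euclidean logarithmic norm bounds for the drift and the control fields. We show that the Rademacher complexity is at most
\[
2B\,\frac{e^{\mu T}-1}{\mu}\sqrt{\frac{\pi\log p}{N}},
\]
and that only the numerical constant can be improved. For the maximum norm, which is also used to build contracting nets \citep{davydov,kuang}, we show that no dimension-free bound tends to zero with $N$.

The earlier bounds known to us rely on two-sided Lipschitz constants. \citet{marion} obtains the rate $N^{-1/4}$ for controls that are Lipschitz in time, with a factor exponential in the Lipschitz constant of the fields. \citet{verma} treat nonlinearly parameterized Lipschitz dynamics, and \citet{huang} treat discrete and continuous residual nets with bounded weights and Lipschitz activations. The closest general tool is the chain rule for Gaussian averages of \citet{maurer}; see also \citet{chu}. Applied to the increments of a flow, it leads to a Gr\"onwall inequality whose exponent is a large multiple of the Lipschitz constant. The new ingredient here is a one-sided subgaussian estimate (Lemma~\ref{lem:cones}) that gives the logarithmic norm itself as the exponent. It draws on two older ideas: the Gaussian change of variables for monotone shifts \citep{ustunel}, and the differentiation of mean width or volume along a contracting motion \citep{alexander,csikos}.

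Section~\ref{sec:setup} sets up the model. Section~\ref{sec:main} proves the bound and a finite-depth counterpart. Section~\ref{sec:lower} contains the two lower bounds, Section~\ref{sec:examples} works through examples, and Section~\ref{sec:conclusion} lists what remains open.

\section{Logarithmic norms and Gaussian width}\label{sec:setup}

\subsection{Control-affine systems}

Write $|\cdot|$ for the Euclidean norm. The \emph{logarithmic norm} of a vector field $g$ is
\[
\mu(g):=\sup_{x\ne x'}\frac{\ip{g(x)-g(x')}{x-x'}}{|x-x'|^2};
\]
see \citet{soderlind}. For a $C^1$ field on $\Reals^n$ it is the supremum of the top eigenvalue of the symmetric part of the Jacobian. We call a map $D:K\to\Reals^d$ on a set $K\subset\Reals^d$ \emph{dissipative} if $\ip{D(z)-D(z')}{z-z'}\le0$ for all $z,z'\in K$.

Our model is
\begin{equation}\label{eq:system}
\dot x(t)=f(x(t))+\sum_{i=1}^m u_i(t)g_i(x(t)),\qquad x(0)=x_0\in\sX,\qquad y=h(x(T)).
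\end{equation}
Here $\sX\subset\Reals^n$ is compact, $f,g_1,\dots,g_m:\Reals^n\to\Reals^n$ are continuous, and $h:\Reals^n\to\Reals$ is $1$-Lipschitz, for instance $h(x)=c^\Tr x$ with $|c|=1$. The control is any measurable function with values in a polytope $\sU\subset\Reals^m$ with $p$ vertices. The cube $[-M,M]^m$ has $p=2^m$, and an $\ell^1$ ball has $p=2m$.

For $v\in\sU$ put $g_v:=\sum_i v_ig_i$. We assume that there are $\alpha\in\Reals$ and $\beta,B\ge0$ such that, for every vertex $v$,
\begin{equation}\label{eq:assumption}
\mu(f)\le\alpha,\qquad \mu(g_v)\le\beta,\qquad |g_v(x)|\le B\ \text{ for all $x$ reachable from $\sX$ within time $T$}.
\end{equation}
By convexity the same bounds hold for all $v\in\sU$. Solutions exist locally by Carath\'eodory's theorem. The first two conditions make them unique forward in time and bounded on $[0,T]$, uniformly in the control and in $x_0\in\sX$.

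Let $\tau_a(t):=\int_0^te^{as}\,ds$, so that $\dot\tau_a=a\tau_a+1$. We use the following form of Gr\"onwall's inequality for an absolutely continuous path $e$ with $e(0)=0$ and a constant $b\ge0$:
\begin{equation}\label{eq:gronwall}
\ip{e}{\dot e}\le a|e|^2+b|e|\ \text{ a.e.}\quad\Longrightarrow\quad |e(t)|\le b\,\tau_a(t).
\end{equation}

\subsection{Gaussian width}

Let $\gamma$ be a standard Gaussian vector. The \emph{Gaussian width} of a nonempty bounded set $K\subset\Reals^d$ is
\[
G(K):=\Ex\,s_K(\gamma),\qquad s_K(\xi):=\sup_{z\in K}\ip{\xi}{z}.
\]
It is unchanged by taking the closure or the convex hull. By the Sudakov--Fernique inequality \citep[Theorem 7.2.11]{vershynin}, $G(\psi(K))\le G(K)$ for every $1$-Lipschitz map $\psi$ from $K$ into a Euclidean space.

If $K$ is compact, the convex function $s_K$ is differentiable almost everywhere, and at each such $\xi$ its gradient is the only maximizer of $\ip{\xi}{\cdot}$ on $K$. We write $Z_K:=\nabla s_K(\gamma)$ for this random maximizer. Thus $G(K)=\Ex\ip{\gamma}{Z_K}$.

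\section{Main result}\label{sec:main}

Let $\cF$ be the class of maps $x_0\mapsto y$ defined by \eqref{eq:system} as the control varies. For $X_1,\dots,X_N\in\sX$ and independent uniform signs $\epsilon_j$, set
\[
\cR_N(\cF):=\frac1N\,\Ex_\epsilon\sup_{\varphi\in\cF}\sum_{j=1}^N\epsilon_j\varphi(X_j).
\]
For i.i.d.\ data and a loss that is $1$-Lipschitz in the prediction, symmetrization and contraction bound the expected excess risk of empirical risk minimization by $2\Ex\cR_N(\cF)$. \citet{hanson} place an absolute value around the sum. Their quantity is at most $2\cR_N(\cF)+N^{-1/2}\sup_{\sX}|\varphi_0|$ for any fixed $\varphi_0\in\cF$, as one sees by subtracting $\varphi_0$ and treating the two signs separately.

\begin{theorem}\label{thm:main}
Under \eqref{eq:assumption}, for every horizon $T$ and every sample,
\[
\cR_N(\cF)\le B\,\bigl(2\tau_{\alpha+\beta}(T)-\tau_\alpha(T)\bigr)\sqrt{\frac{\pi\log p}{N}}.
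\]
\end{theorem}

For $\alpha=\beta=0$ the bound is $BT\sqrt{\pi\log p/N}$, and for $\alpha+\beta<0$ it is bounded uniformly in $T$.

The proof rests on the next lemma. For a constant vector $D$, the expectation in part (a) equals one. The lemma says that letting $D$ depend on $\gamma$ through the maximizer does no harm, however irregular the dependence, provided $D$ is dissipative.

\begin{lemma}\label{lem:cones}
{\rm(a)} If $K\subset\Reals^d$ is compact and $D:K\to\Reals^d$ is continuous and dissipative, then
\[
\Ex\exp\Bigl(\ip{\gamma}{D(Z_K)}-\tfrac12|D(Z_K)|^2\Bigr)\le1 .
\]
{\rm(b)} If $(K_1,D_1),\dots,(K_p,D_p)$ are $p\ge1$ such pairs and $|D_v|\le b$ on $K_v$ for all $v$, then
\[
\Ex\max_{v}\ip{\gamma}{D_v(Z_{K_v})}\le b\sqrt{2\log p}.
\]
\end{lemma}

\begin{proof}
Suppose first that $K$ is finite. The open normal cones
\[
C_z:=\{\xi:\ip{\xi}{z}>\ip{\xi}{z'}\text{ for all }z'\in K\setminus\{z\}\},\qquad z\in K,
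\]
partition $\Reals^d$ up to a null set. We claim that the shifted cones $C_z-D(z)$ are still pairwise disjoint. If $\xi\in C_z$ and $\xi'\in C_{z'}$ with $z\ne z'$, then $\ip{\xi-\xi'}{z-z'}>0$. Since $D$ is dissipative, $\xi-\xi'$ cannot equal $D(z)-D(z')$, which proves the claim. The formula for a translated Gaussian density now gives
\[
1\ge\sum_{z\in K}\mathbf P\bigl(\gamma\in C_z-D(z)\bigr)
=\sum_{z\in K}\Ex\Bigl[\mathbf 1_{C_z}(\gamma)\,e^{\ip{\gamma}{D(z)}-|D(z)|^2/2}\Bigr],
\]
which is (a).

For compact $K$, take increasing finite subsets $K^{(k)}$ with dense union. Every limit point of $Z_{K^{(k)}}$ maximizes $\ip{\gamma}{\cdot}$ on $K$, so $Z_{K^{(k)}}\to Z_K$ almost surely. Continuity of $D$ and Fatou's lemma give (a).

For (b), let $Y_v:=\ip{\gamma}{D_v(Z_{K_v})}$ and $\lambda>0$. Part (a) applied to $\lambda D_v$ gives $\Ex e^{\lambda Y_v}\le e^{\lambda^2b^2/2}$. By Jensen's inequality,
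\[
\Ex\max_vY_v\le\frac1\lambda\log\sum_v\Ex e^{\lambda Y_v}\le\frac{\log p}{\lambda}+\frac{\lambda b^2}{2}.
\]
Take the infimum over $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We drive all $N$ sample points with the same control. For a field $g$ on $\Reals^n$, define $\hat g(z):=(g(z_1),\dots,g(z_N))$ on $\Reals^{nN}$. Summing over the blocks shows that $\mu(\hat g)\le\mu(g)$. Let $z_u$ solve
\[
\dot z=\hat f(z)+\hat g_{u(t)}(z),\qquad z(0)=(X_1,\dots,X_N).
\]
Let $K_t$ be the closure of the set of all $z_u(t)$, and put $W(t):=G(K_t)$. All trajectories stay in one compact set, so their speeds are bounded by some finite $C$. Hence
\begin{equation}\label{eq:lip}
|s_{K_t}(\xi)-s_{K_{t'}}(\xi)|\le C|\xi|\,|t-t'| .
\end{equation}
In particular $W$ is Lipschitz, and $W(0)=0$. The constant $C$ will not enter the final bound.

\emph{Step 1: the derivative of the width.} Define the Hamiltonian
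\[
H(\xi,z):=\ip{\xi}{\hat f(z)}+\max_v\ip{\xi}{\hat g_v(z)},
\]
where the maximum runs over the vertices of $\sU$, or equivalently over $\sU$. Fix $t<T$, and let $\bar u\in\sU$ be the average of $u$ on $[t,t+\eta]$. By uniform continuity of the fields on compact sets,
\[
z_u(t+\eta)=z_u(t)+\eta\,(\hat f+\hat g_{\bar u})(z_u(t))+o(\eta)
\]
uniformly in $u$ as $\eta\downarrow0$. Therefore, if $z_\eta$ maximizes $\ip{\gamma}{z}+\eta H(\gamma,z)$ over $z\in K_t$,
\[
\frac{s_{K_{t+\eta}}(\gamma)-s_{K_t}(\gamma)}{\eta}\le H(\gamma,z_\eta)+o(1)|\gamma| .
\]
Every limit point of $z_\eta$ maximizes $\ip{\gamma}{\cdot}$ on $K_t$, so $z_\eta\to Z_{K_t}$ almost surely. By \eqref{eq:lip} the reverse Fatou lemma applies to the left-hand side. Thus, wherever $W$ is differentiable,
\begin{equation}\label{eq:derivative}
\dot W(t)\le\Ex\,H(\gamma,Z_{K_t}).
\end{equation}

\emph{Step 2: the expected Hamiltonian.} Let $\bar z$ solve $\dot{\bar z}=\hat f(\bar z)$ from the same initial point. Applying \eqref{eq:gronwall} to each block of $z_u-\bar z$ gives $|z-\bar z(t)|\le\sqrt N B\tau_\alpha(t)$ for $z\in K_t$. The maps
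\[
D_*(z):=\hat f(z)-\alpha z,\qquad D_v(z):=\hat g_v(z)-\beta\,(z-\bar z(t))
\]
are continuous and dissipative, and $|D_v|\le\sqrt NB(1+\beta\tau_\alpha(t))$ on $K_t$. Moreover,
\[
H(\gamma,z)=(\alpha+\beta)\ip{\gamma}{z}-\beta\ip{\gamma}{\bar z(t)}+\ip{\gamma}{D_*(z)}+\max_v\ip{\gamma}{D_v(z)} .
\]
Set $z=Z_{K_t}$ and take expectations. The first term contributes $(\alpha+\beta)W(t)$ and the second contributes zero. The third contributes at most zero, whatever the size of $D_*$, by Lemma~\ref{lem:cones}(b) with one pair. Applying the same lemma to the last term, we obtain from \eqref{eq:derivative} that
\[
\dot W(t)\le(\alpha+\beta)W(t)+B\sqrt{2N\log p}\,\bigl(1+\beta\tau_\alpha(t)\bigr)\qquad\text{for a.e. }t.
\]
The function $\rho:=2\tau_{\alpha+\beta}-\tau_\alpha$ satisfies $\dot\rho=(\alpha+\beta)\rho+1+\beta\tau_\alpha$ and $\rho(0)=0$. Hence
\[
W(T)\le B\rho(T)\sqrt{2N\log p}.
\]

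\emph{Step 3: the output.} The map $\hat h(z):=(h(z_1),\dots,h(z_N))$ is $1$-Lipschitz. Write a standard Gaussian variable as an independent sign times its modulus, which has mean $\sqrt{2/\pi}$. Jensen's inequality and the Sudakov--Fernique inequality then give
\[
N\cR_N(\cF)\le\sqrt{\pi/2}\;G(\hat h(K_T))\le\sqrt{\pi/2}\;W(T)\le B\rho(T)\sqrt{\pi N\log p}.\qedhere
\]
\end{proof}

The lemma also applies to layers of finite size. The next result extends the contraction inequality $G(\psi(K))\le G(K)$ to a choice among $p$ contractions. The usual argument by concentration and a union bound pays for that choice with the diameter of $K$, whereas here only the displacement appears.

\begin{theorem}\label{thm:discrete}
Let $K\subset\Reals^d$ be bounded, and let $\psi_1,\dots,\psi_p:K\to\Reals^d$ be $1$-Lipschitz with $|\psi_v(z)-z|\le\delta$ on $K$. Then
\[
G\Bigl(\bigcup_v\psi_v(K)\Bigr)\le G(K)+\frac\pi2\,\delta\sqrt{2\log p}.
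\]
\end{theorem}

\begin{proof}
By approximation we may assume that $K$ is finite. We use the motion in $\Reals^{2d}$ of \citet{alexander}:
\[
z_v(\theta):=\Bigl(\frac{z+\psi_v(z)}2+\frac{z-\psi_v(z)}2\cos\theta,\ \ \frac{z-\psi_v(z)}2\sin\theta\Bigr),\qquad0\le\theta\le\pi .
\]
It joins $(z,0)$ to $(\psi_v(z),0)$ at speed at most $\delta/2$, and
\[
|z_v(\theta)-z'_v(\theta)|^2=\cos^2(\theta/2)\,|z-z'|^2+\sin^2(\theta/2)\,|\psi_v(z)-\psi_v(z')|^2 .
\]
For $z\ne z'$ this is nonincreasing in $\theta$ and positive for $\theta<\pi$. So for each $v$ and each $\theta<\pi$, the velocities define a dissipative map on the finite set $\{z_v(\theta):z\in K\}$.

The function $M_v(\theta):=\max_{z\in K}\ip{\gamma}{z_v(\theta)}$ is Lipschitz. Whenever the maximizer $z$ is unique, its derivative is $\ip{\gamma}{\dot z_v(\theta)}$. Since $M_v(0)$ does not depend on $v$, Fubini's theorem and Lemma~\ref{lem:cones}(b) give
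\[
\Ex\max_vM_v(\pi)-G(K)\le\int_0^\pi\Ex\max_v\dot M_v(\theta)\,d\theta\le\pi\cdot\frac\delta2\sqrt{2\log p}.\qedhere
\]
\end{proof}

\section{Lower bounds}\label{sec:lower}

Say that $\cF$ \emph{shatters} $X_1,\dots,X_N$ \emph{with margin} $\kappa$ if for each $s\in\{\pm1\}^N$ some $\varphi\in\cF$ has $s_j\varphi(X_j)\ge\kappa$ for all $j$. On such a sample $\cR_N(\cF)\ge\kappa$.

\subsection{The Euclidean norm}

Let $a_p$ be the expected maximum of $p$ independent standard Gaussian variables. Recall that $a_p>0$ for $p\ge2$ and that $a_p/\sqrt{2\log p}\to1$.

\begin{theorem}\label{thm:sharp}
Fix $\alpha\in\Reals$, $\beta,B,T>0$, $p\ge2$, and $0<A<a_pB\tau_{\alpha+\beta}(T)$. For every sufficiently large $N$, some planar system with linear output satisfies \eqref{eq:assumption} and shatters $N$ points with margin $A/\sqrt N$.
\end{theorem}

Thus Theorem~\ref{thm:main} is optimal up to an absolute constant for all these parameters. The ratio of the two bounds tends to $\sqrt{\pi/2}$ as $\beta\to0$ and $p\to\infty$.

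\begin{proof}
Choose $\beta'\in(0,\beta)$ and $B'\in(0,B)$ with $A<a_pB'\tau(T)$, where $\tau:=\tau_{\alpha+\beta'}$. For a uniformly random array $\xi\in\{\pm1\}^{p\times N}$, put $b_N:=\frac1N\Ex\max_i\sum_j\xi_{ij}$. By the central limit theorem and uniform integrability, $\sqrt Nb_N\to a_p$. For large $N$ we therefore have
\begin{equation}\label{eq:largeN}
B'b_N\tau(T)>A/\sqrt N,\qquad \beta'B'b_N\tau(T)<B-B'.
\end{equation}

Let $\xi(t)$ cycle periodically through all sign arrays, spending equal time on each. Given $s\in\{\pm1\}^N$, let $i_s(t)$ be the least index $i$ maximizing $\sum_js_j\xi_{ij}(t)$. By symmetry in $j$, the function $s_j\xi_{i_s(t),j}(t)$ has mean $b_N$ over a period. As the period tends to zero, the solution of
\begin{equation}\label{eq:linear}
\dot y_j=(\alpha+\beta')y_j+B'\xi_{i_s(t),j}(t),\qquad y_j(0)=0,
\end{equation}
converges uniformly on $[0,T]$ to $s_jB'b_N\tau(t)$, by variation of constants. By \eqref{eq:largeN} we can fix a period for which
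\begin{equation}\label{eq:goal}
s_jy_j(T)>A/\sqrt N,\qquad \beta'\max_{t\le T}|y_j(t)|<B-B'\qquad\text{for all }s,j.
\end{equation}
Keeping the functions $i_s$, replace each $\xi_{ij}$ by a Lipschitz function $[0,T]\to[-1,1]$ so close in $L^1$ that \eqref{eq:goal} persists.

It remains to realize \eqref{eq:linear} by an autonomous system. Take the state $(\theta,y)$, the output $y$, the standard simplex $\sU\subset\Reals^p$, and
\[
f(\theta,y):=(\alpha\theta+V,\ \alpha y),\qquad g_i(\theta,y):=\bigl(0,\ \operatorname{clip}(\beta'y)+B'\chi_i(\theta)\bigr),
\]
where $\operatorname{clip}$ truncates to $[-(B-B'),B-B']$. Starting from $X_j:=(V\tau_\alpha(2jT),0)$, the first coordinate is $\theta_j(t)=V\tau_\alpha(2jT+t)$. For $V>0$ these functions are strictly increasing and have disjoint ranges on $[0,T]$. Define $\chi_i(\theta_j(t)):=\xi_{ij}(t)$, interpolate linearly in the gaps, and extend by constants outside.

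Then $|\chi_i|\le1$, and the Lipschitz constant of $\chi_i$ is proportional to $1/V$. For large $V$ each $g_i$ is $\beta$-Lipschitz and bounded by $B$, while $\mu(f)=\alpha$. Under the control $e_{i_s(t)}$, the second inequality in \eqref{eq:goal} shows that the solution of \eqref{eq:linear} is the second coordinate of the trajectory from $X_j$. The first inequality gives the margin.
\end{proof}

Shattering with margin $\kappa=A/\sqrt N$ produces $\exp(cA^2/\kappa^2)$ functions that are $\kappa$-separated in the empirical $L^2$ norm, for an absolute $c>0$. So no metric entropy bound that uses only \eqref{eq:assumption} can be of smaller order than $\kappa^{-2}$. Dudley's entropy integral diverges at this order, so inserting such a bound into it cannot give Theorem~\ref{thm:main}.

\subsection{The maximum norm}

The logarithmic norm of a matrix with respect to $\|\cdot\|_\infty$ is $\mu_\infty(A)=\max_k\bigl(A_{kk}+\sum_{l\ne k}|A_{kl}|\bigr)$. The systems below satisfy the $\ell^\infty$ version of \eqref{eq:assumption} with no drift and with $\beta=0$, $B=T=1$, $p=2$.

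\begin{theorem}\label{thm:max}
There is an absolute constant $C$ with the following property. For every $N$ there are $n\le2^{CN}$, points $X_1,\dots,X_N\in[-1,1]^n$, and a bilinear system
\[
\dot x=(u_1A_1+u_2A_2)x,\qquad u_1,u_2\ge0,\quad u_1+u_2=1,
\]
whose output is one coordinate of $x(1)$, such that
\begin{enumerate}
\item[(i)] $\mu_\infty(A_i)\le0$ for $i=1,2$;
\item[(ii)] $\|A_ix\|_\infty\le1$ for $i=1,2$ and every $x$ reachable from one of the $X_j$;
\item[(iii)] the points are shattered with margin $1/64$.
\end{enumerate}
\end{theorem}

For bilinear systems the exponential dimension cannot be avoided. By (i) the outputs are linear functionals of $\ell^1$ norm at most one, so $\cR_N(\cF)\le\sqrt{2\log(2n)/N}$.

\begin{proof}
For words over the alphabet $\{1,2\}$, let $d(w,w')$ be the least number of insertions and deletions of single letters that turn $w$ into $w'$. If both words have length $k$ and their longest common subsequence has length $k-\Delta$, then $d(w,w')=2\Delta$. Put $\ell:=16N$, $R:=64^2$ and $\nu:=R\ell$.

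\emph{Step 1: a code with long runs.} Two independent uniform words of length $\ell$ have a common subsequence of length $15N$ with probability at most
\[
\binom{16N}{N}^2 2^{-15N}\le(16e)^{2N}2^{-15N}\le2^{-4N}.
\]
By a union bound there are words $w_s$ of length $\ell$, indexed by $s\in\{\pm1\}^N$, no two of which have such a subsequence. Let $W_s$ be the word of length $\nu$ obtained by replacing each letter of $w_s$ with a block of $R$ copies. We claim that
\begin{equation}\label{eq:separated}
d(W_s,W_{s'})\ge\nu/16\qquad(s\ne s').
\end{equation}

Write $d(W_s,W_{s'})=2\Delta$, and fix an order-preserving matching of $\nu-\Delta$ equal letters. Let $I_b$ be the set of positions of $W_s$ matched into the $b$th block of $W_{s'}$. Let $\Delta_b$ be the number of unmatched positions in the interval spanned by $I_b$. These intervals are disjoint, so $\sum_b\Delta_b\le\Delta$.

The $b$th interval has at most $R+\Delta_b$ positions, and its first $R$ positions are distinct modulo $R$. Hence $I_b$ meets at least $|I_b|-\Delta_b$ residue classes. Summing over $b$, some residue class meets at least $(\nu-2\Delta)/R$ of the sets $I_b$. Positions in one residue class lie in different blocks of $W_s$, so $w_s$ and $w_{s'}$ have a common subsequence of length at least $\ell-2\Delta/R$. This forces $2\Delta\ge RN=\nu/16$, which is \eqref{eq:separated}.

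\emph{Step 2: the system.} The state space consists of the real functions on words that vanish on all words of length at least $2\nu$. Its dimension is less than $2^{2\nu}$. Define
\[
(P_ix)(w):=x(iw),\qquad A_i:=\nu(P_i-I),
\]
and let the output be the value at the empty word. Each row of $A_i$ has diagonal entry $-\nu$ and at most one other nonzero entry, equal to $\nu$. This proves (i).

The sample points are
\[
X_j(w):=\sum_{s\in\{\pm1\}^N}s_j\Bigl(\frac1{32}-\frac{d(w,W_s)}{\nu}\Bigr)_+ .
\]
They vanish on words of length at least $2\nu$. By \eqref{eq:separated} the summands have disjoint supports, so $|X_j|\le1/32$ and $X_j(W_s)=s_j/32$. Also, $X_j$ is $\nu^{-1}$-Lipschitz for $d$. This is immediate unless $w$ and $w'$ lie in the supports of different summands $s$ and $s'$, and in that case
\[
|X_j(w)-X_j(w')|\le\frac1{16}-\frac{d(w,W_s)+d(w',W_{s'})}{\nu}\le\frac{d(w,w')}{\nu}.
\]

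\emph{Step 3: the Chen--Fliess weights as probabilities.} For a word $\omega=i_1\cdots i_k$, let
\[
S^\omega_t(u):=\int_{0\le t_1\le\dots\le t_k\le t}u_{i_1}(t_1)\cdots u_{i_k}(t_k)\,dt_1\cdots dt_k .
\]
The function $e^{\nu t}x(t)$ solves the linear equation with matrix $\nu(u_1P_1+u_2P_2)$, whose Chen--Fliess series converges for all $t$. Starting from $X_j$, it gives
\begin{equation}\label{eq:poisson}
x(t)(w)=\sum_\omega e^{-\nu t}\nu^{|\omega|}S^\omega_t(u)\,X_j(\omega w).
\end{equation}
Since $u_1+u_2=1$, the weights form a probability distribution. It is the law of the word written on $[0,t]$ by a Poisson process of rate $\nu$ that, at an arrival time $r$, appends the letter $i$ with probability $u_i(r)$. As $d(\omega iw,\omega w)=1$, formula \eqref{eq:poisson} gives $|x(t)(iw)-x(t)(w)|\le1/\nu$ for every control. This proves (ii).

Finally, given $s$, divide $[0,1]$ into $\ell$ equal intervals, and on the $k$th interval use the vertex named by the $k$th letter of $w_s$. In the random word $\omega$, each letter of $w_s$ is then repeated a Poisson number of times with mean and variance $R$. Hence $\Ex\,d(\omega,W_s)\le\ell\sqrt R$. The output $\Ex X_j(\omega)$ therefore differs from $X_j(W_s)=s_j/32$ by at most $\ell\sqrt R/\nu=1/64$. This proves (iii).
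\end{proof}

\section{Examples}\label{sec:examples}

Throughout this section the output map is $1$-Lipschitz.

\paragraph{Example 1} Take a flow built from convex potentials, as in \citet{meunier}, together with a rotation:
\[
\dot x=Ax-\sum_{i=1}^mu_i(t)\,\sigma(a_i^\Tr x+b_i)\,a_i,\qquad u_i\ge0,\quad\sum_iu_i\le M .
\]
Here $A$ is skew-symmetric, $|a_i|\le1$, and $\sigma:\Reals\to[-1,1]$ is continuous and nondecreasing. Every field is dissipative, so $\alpha=\beta=0$, $B=M$ and $p=m+1$. Theorem~\ref{thm:main} gives
\[
\cR_N(\cF)\le MT\sqrt{\frac{\pi\log(m+1)}{N}} .
\]
The dimension, the norm of $A$ and the slope of $\sigma$ do not appear. In particular the bound is uniform over $\sigma(r)=\tanh(r/\varepsilon)$ as $\varepsilon\to0$, although the Lipschitz constant grows like $1/\varepsilon$.

\paragraph{Example 2} Take the Hopfield net $\dot x=Ax+u(t)\sigma(x)$, with a matrix-valued control and a $1$-Lipschitz activation $\sigma:\Reals\to[-1,1]$ applied entrywise. Let $\alpha$ be the top eigenvalue of $(A+A^\Tr)/2$. Under the constraint $|u_{ij}|\le M$ we can take $\beta=nM$, $B=n^{3/2}M$ and $p=2^{n^2}$, so
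\[
\cR_N(\cF)\le\frac{3n^{5/2}M\,\tau_{\alpha+nM}(T)}{\sqrt N}\qquad\text{for all }T.
\]
For $A=0$, \citet{hanson} evaluate \eqref{eq:hr} when $\sigma$ is analytic and $n^2MT$ is small. Under the constraint $\sum_{i,j}|u_{ij}|\le M$ used by \citet{marion}, we have $\beta=B=M$ and $p=2n^2$, so
\[
\cR_N(\cF)\le2M\tau_{\alpha+M}(T)\sqrt{\frac{\pi\log(2n^2)}{N}},
\]
with no regularity of the weights in time. If $\alpha<-M$, then $\tau_{\alpha+M}(T)\le1/|\alpha+M|$ on every horizon.

\paragraph{Example 3} The weights may also enter nonlinearly. Let $\dot x=f(x)+g(x,\theta(t))$ with $f,g$ continuous and $\theta(t)$ measurable in the unit ball of $\Reals^m$. Suppose that $\mu(f)\le\alpha$, $\mu(g(\cdot,\theta))\le\beta$ with $\beta\ge0$, $|g|\le B$, and that $g$ is $L$-Lipschitz in $\theta$.

Round $\theta(t)$ to an $\varepsilon$-net with $p\le(1+2/\varepsilon)^m$ points. By \eqref{eq:gronwall} the output changes by at most $L\varepsilon\tau_{\alpha+\beta}(T)$. The rounded system has the form \eqref{eq:system}, with one field for each point of the net and $\sU$ a simplex. Taking $\varepsilon=B/(L\sqrt N)$ gives
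\[
\cR_N(\cF)\le\frac{B\tau_{\alpha+\beta}(T)}{\sqrt N}\Bigl(1+2\sqrt{\pi m\log\bigl(1+2L\sqrt N/B\bigr)}\Bigr).
\]

\paragraph{Example 4} Take a net of finite depth whose $k$th trainable layer is any convex combination of $p$ given $1$-Lipschitz maps, each moving points by at most $\delta_k$. Arbitrary fixed $1$-Lipschitz maps may be placed between the layers. On the sample the displacement is at most $\sqrt N\delta_k$, and convex combinations do not increase Gaussian width. Iterating Theorem~\ref{thm:discrete} and using Step~3 of the proof of Theorem~\ref{thm:main} gives
\[
\cR_N(\cF)\le\frac\pi2\sqrt{\frac{\pi\log p}{N}}\ \sum_k\delta_k .
\]
The depth enters only through the total displacement.

\section{Conclusion}\label{sec:conclusion}

In Euclidean geometry, the speed of the control fields and the logarithmic norm determine the worst-case Rademacher complexity of a neural ODE up to a constant, for a given horizon and number of vertices. No higher Lie derivative is needed, and neither is a Lipschitz constant. In the maximum norm the same information gives no dimension-free guarantee, so the norm in which a net is certified to be stable matters for generalization.

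Several questions remain. We have not treated the $\ell^q$ norms with $q\ne2,\infty$, or state-dependent contraction metrics. The construction in Theorem~\ref{thm:sharp} uses a fast drift as a clock, and a better dependence on $T$ may be possible when the drift is also bounded by $B$. Finally, we do not know whether the logarithm of $N$ in Example~3 is necessary. Chaining does not apply directly there, because a difference of dissipative fields need not be dissipative.

\end{document}
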